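\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Om}{\Omega}
\newcommand{\Lm}{\Lambda}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\emp}{\emptyset}
\newcommand{\dz}[1]{\|#1\|_{\Z}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\h}{\hfill$\square$\medskip}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
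\begin{center}
{\bf UNDECIDABILITY OF THE CONICAL HULL INTERSECTION PROPERTY FOR COUNTABLE SEMIALGEBRAIC SYSTEMS OF SETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We study the conical hull intersection property (CHIP) for countable systems formed by finitely many sequences of closed sets that depend semialgebraically on one integer index. For convex sets in $\R^n$ the CHIP is decidable if and only if $n\le2$, although feasibility, and optimality for convex semialgebraic costs, are decidable in every dimension. The CHIP is also decidable in every dimension for convex polynomial inequalities. For nonconvex polynomial inequalities it is undecidable already on the real line, and $\Pi^0_2$-complete for each $n\ge2$.}

\section{Introduction}

A system of sets has the {\em conical hull intersection property} (CHIP) at a common point if the tangent cone to the intersection is the intersection of the tangent cones. The property comes from convex analysis; see \cite{BBL,LNP}. Mordukhovich and Phan \cite{MP2} extended it to countable systems of nonconvex sets. Combining it with their tangential extremal principle \cite{MP1}, they obtained an intersection rule for normals and optimality conditions for semi-infinite and multiobjective programs. Mordukhovich and P\'erez-Aros \cite{MPA} later treated measurable families. Their rule for cones needs no qualification condition, but the passage from cones to general sets again uses the CHIP.

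To apply this theory one has to verify the CHIP. Three sufficient conditions are given in \cite[Propositions~3.5, 3.7, 3.9]{MP2}, and we ask how far such a list can be extended. The question makes sense only for constraints with a finite description, so we consider finitely many sequences of sets given by semialgebraic formulas in the point and the index. If the index ran over an interval, Tarski's theorem would decide the CHIP. Thus any obstruction is due to the countable index set, whose special difficulty is a main motivation of \cite{MP2}.

We show that the list can never be completed. The CHIP is undecidable for systems of {\em half-spaces and translates of one second-order cone in $\R^3$}, even when the intersection has interior points and the other two assumptions of the intersection rule \cite[Theorem~3.12]{MP2} hold. No algorithmically verifiable sufficient condition detects all systems of this kind that have the CHIP. The example is sharp in two ways: the CHIP is decidable for convex sets in $\R^2$, and for convex polynomial inequalities in any dimension. We also prove that feasibility and optimality are decidable for all convex semialgebraic programs with such countable constraints. For these programs, therefore, the constraint qualification is strictly harder than the question it is meant to help answer. Without convexity the CHIP is undecidable on the line, and in the plane neither its validity nor its failure can always be certified.

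Hilbert's tenth problem has been a source of unsolvable optimization problems since Jeroslow's work on integer programming \cite{J}, where each unknown of the equation becomes a variable of the program. The difficulty here is that only one real variable is available and that each constraint sees only one integer. The one-variable undecidability theorems of Richardson \cite{Ri} and Laczkovich \cite{La} use nested periodic functions, which our constraints do not provide. We use instead the positional coding of Matiyasevich and Robinson \cite{MR}, and we show that the binomial series turns it into finitely many separate conditions on fractional parts of Laurent polynomials. The convex example then rests on containment of a polygon with countably many sides in a conic. Its finite relative, containment of a polyhedron in a ball when the dimension is part of the input, was proved intractable by Freund and Orlin \cite{FO}. We know of no earlier decidability or undecidability results for the CHIP of countable systems.

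Section~2 fixes the class of systems and recalls the tools from logic. Section~3 contains the algorithms for convex sets. Section~4 encodes a Diophantine equation in one real variable, and Section~5 derives the lower bounds. Section~6 interprets the results for semi-infinite programs.

Throughout, $\N=\{1,2,\ldots\}$, $\|\cdot\|$ is the Euclidean norm, and $\dz{\xi}$ is the distance from $\xi\in\R$ to $\Z$. The polar of a cone $K$ is $K^*:=\{x^*\mid\la x^*,x\ra\le0\ \mbox{for all }x\in K\}$, and $\aff\emp:=\emp$.

\section{Preliminaries from Variational Analysis and Computability}

The reference point is always the origin. The {\em tangent cone} $T(0;G)$ to a set $G\ni0$ consists of all limits of $x_q/\tau_q$ with $x_q\in G$ and $\tau_q\downarrow0$. We need the basic {\em normal cone} $N(0;G)$ in only two cases. It is $\{0\}$ when $0\in\inter G$. When $G$ is convex, $T(0;G)=\cl\cone G$ and $N(0;G)=T(0;G)^*$. The line segment principle \cite[Theorem~6.1]{Ro}, applied to $\cone G$, gives for convex $G\ni0$
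\begin{equation}\label{seg}
v\in T(0;G),\ z\in\ri G,\ \varepsilon>0\ \Longrightarrow\ \tau(v+\varepsilon z)\in G\ \mbox{ for all small }\tau>0.
\end{equation}

A {\em formula} is a first-order formula over the ordered field $\R$ with rational coefficients. All semialgebraic sets and functions below are understood to be given by formulas.

\begin{Definition}{\bf (semialgebraic systems).}
A {\sc semialgebraic system} in $\R^n$ is a countable family $\{\Om_{ki}\mid 1\le k\le r,\ i\in\N\}$, where
\[
\Om_{kt}=\{x\in\R^n\mid \Phi_k(x,t)\},\qquad t\in\R,
\]
for formulas $\Phi_1,\ldots,\Phi_r$. These formulas are the input of all decision problems about the system. Its feasible set is $\Om:=\bigcap_{k,i}\Om_{ki}$. The system is {\sc polynomial} if each $\Phi_k$ has the form $\ph_k(x,t)\le0$ for a polynomial $\ph_k$.
\end{Definition}

Whenever tangents or normals are involved, we assume that the sets $\Om_{ki}$ are closed and contain the origin, and we put
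\[
\Lm:=\bigcap_{k,i}T(0;\Om_{ki}),\qquad
{\cal N}:=\Big\{\sum_{(k,i)\in I}x^*_{ki}\;\Big|\;x^*_{ki}\in N(0;\Om_{ki}),\ I\mbox{ finite}\Big\}.
\]
Always $T(0;\Om)\subset\Lm$. Following \cite[Definitions~3.1 and 3.10]{MP2}, the system has the CHIP if $T(0;\Om)=\Lm$. It satisfies the {\em normal closedness condition} (NCC) if ${\cal N}$ is closed. It satisfies the {\em normal qualification condition} (NQC) if a series of normals $x^*_{ki}\in N(0;\Om_{ki})$ has sum zero only when all its terms vanish. For convex sets the bipolar theorem gives $\cl{\cal N}=\Lm^*$.

A decision problem is in $\Sigma^0_1$ if some algorithm halts exactly on its positive instances, and in $\Pi^0_1$ if its complement is in $\Sigma^0_1$. It is in $\Pi^0_2$ if it has the form $\forall p\,\exists q\,(\ldots)$, with integer quantifiers followed by a decidable condition. Completeness refers to computable many-one reductions. We use two classical results; see \cite{BPR} for the first and \cite{Ma} for the second.

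\begin{Theorem}\label{tarski}{\bf (Tarski--Seidenberg).}
Every formula can be effectively transformed into an equivalent one without quantifiers. In particular, the truth of sentences is decidable. Moreover, every nonempty set given by a formula contains a point with algebraic coordinates.
\end{Theorem}

\begin{Theorem}\label{mrdp}{\bf (Davis--Putnam--Robinson--Matiyasevich).}
Every $\Sigma^0_1$ set of tuples of nonnegative integers has the form $\{b\mid F(b,a)=0$ for some integer tuple $a\}$, where $F$ is a polynomial with integer coefficients.
\end{Theorem}

The halting problem is $\Sigma^0_1$-complete, and halting on all inputs is $\Pi^0_2$-complete \cite{So}. Hence the first of the following problems about $f\in\Z[a_1,\ldots,a_m]$ is $\Sigma^0_1$-complete and the second is $\Pi^0_2$-complete:
\begin{itemize}
\item[{\bf(H1)}] $f$ has a zero in $\Z^m$;
\item[{\bf(H2)}] for every integer $b\ge0$, $f$ has a zero $a\in\Z^m$ with $a_1=b$.
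\end{itemize}
Replacing $f$ by $f^2+a_{m+1}^2$, we may and do assume that $f\ne0$ and $m\ge2$.

By Theorem~\ref{tarski}, a formula in one variable $t$ defines a finite union of intervals with computable algebraic endpoints. So we can decide whether it holds for all $t\in\N$. In particular, we can check whether the sets of a system are closed, are convex, or contain the origin. Note also that the cones $T(0;\Om_{ki})$ form a semialgebraic system, and that a single semialgebraic set can be added to a system as a constant sequence.

\begin{Lemma}\label{inner}{\bf (inner approximations).}
For a semialgebraic system put $C_t:=\bigcap_k\Om_{kt}$. A point belongs to $C_i$ for all large integers $i$ if and only if it belongs to $C_t$ for all large real $t$. Consequently, $\Om$ is the increasing union of the semialgebraic sets
\[
\Om^q:=C_1\cap\ldots\cap C_q\cap\bigcap_{t\in[q,\infty)}C_t,\qquad q\in\N,
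\]
and the problem ``$\,\Om\ne\emp$'' is in $\Sigma^0_1$.
\end{Lemma}
\pf For every $x\in\R^n$ the set $\{t\mid x\in C_t\}$ is a finite union of intervals. If it is unbounded above, it contains a half-line. This proves the first two assertions. For the last one, test the sets $\Om^q$ for nonemptiness one after another. \h

\section{Decidable Properties of Countable Convex Intersections}

For convex sets the inner approximations can be matched by outer ones. The next lemma requires neither semialgebraicity nor closedness. Its proof follows the usual compactness route to finite reduction in convex semi-infinite programming; cf.\ \cite{Bo}. The device of adding a limiting constraint at infinity is also used in subdifferential calculus \cite{CHL}.

\begin{Lemma}\label{outer}{\bf (outer approximations).}
Let $C_i\subset\R^n$, $i\in\N$, be convex sets with intersection $\Om$, and put
\[
C_\infty:=\bigcup_{q\in\N}\bigcap_{i\ge q}C_i,\qquad D_q:=C_\infty\cap C_1\cap\ldots\cap C_q.
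\]
Then $\aff D_q=\aff\Om$ for all large $q$.
\end{Lemma}
\pf The sets $D_q$ are convex and decrease to $\Om$. Their affine hulls are eventually equal to one set $A$. There is nothing to prove if $A$ is empty or a point. Otherwise intersect all the sets with $A$ and regard $A$ as the whole space. Then every $D_q$ has interior points, and we must show that $\Om$ has one.

For $i\in\N\cup\{\infty\}$ let $Z_i$ be the compact set of unit vectors $(p,\beta)$ such that $\la p,x\ra\le\beta$ on $C_i$. Each point of $C_\infty$ lies in all but finitely many $C_i$. Hence a limit of elements of $Z_i$ with $i\to\infty$ belongs to $Z_\infty$, and the union $Z$ of all the $Z_i$ is compact.

Given finitely many elements of $Z$, choose $q$ at least as large as their finite indices and take $x\in\inter D_q$. Each of these elements satisfies $\la p,x\ra-\beta<0$. Therefore $0\notin\co Z$, and separation gives $(z,\tau)$ with
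\[
\la p,z\ra-\beta\tau\le-1\quad\mbox{for all }(p,\beta)\in Z.
\]
Since $(0,1)\in Z$, we have $\tau\ge1$. The open ball with center $z/\tau$ and radius $1/\tau$ satisfies all the inequalities from $Z$. It thus lies in $\inter\cl C_i=\inter C_i$ for every $i$, and so in $\Om$. \h

\begin{Theorem}\label{feas}{\bf (decidability of convex feasibility).}
There is an algorithm that, given a semialgebraic system of convex, not necessarily closed, sets in any dimension, computes a formula for $\aff\Om$. In particular, it decides whether $\Om=\emp$.
\end{Theorem}
\pf Take $C_t$ from Lemma~\ref{inner}. That lemma supplies a formula for $C_\infty$, and hence for each $D_q$. The affine hull of a set consists of the affine combinations of $n+1$ of its points, so we can test the equality $\aff\Om^q=\aff D_q$ for $q=1,2,\ldots$ By Lemmas~\ref{inner} and \ref{outer} it holds for large $q$. Whenever it holds, both sides equal $\aff\Om$, because $\Om^q\subset\Om\subset D_q$. \h

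The set $C_\infty$ also accounts for the tangential information that the individual constraints miss.

\begin{Proposition}\label{tan}{\bf (tangents to countable convex intersections).}
Let the sets $\Om_{ki}$ be convex and contain the origin, and let $A:=\aff\Om$. Then
\begin{equation}\label{tan1}
T(0;\Om)=T(0;C_\infty\cap A)\cap\bigcap_{k,i}T(0;\Om_{ki}\cap A).
\end{equation}
\end{Proposition}
\pf The inclusion ``$\subset$'' is clear. Take $v$ from the right-hand side, $z\in\ri\Om$, and $\varepsilon>0$. The point $z$ is relatively interior to $C_\infty\cap A$ and to every $\Om_{ki}\cap A$. By \eqref{seg} there is $\tau>0$ with $\tau(v+\varepsilon z)\in C_\infty$, so this point lies in all but finitely many $\Om_{ki}$. Decreasing $\tau$ preserves these inclusions and, again by \eqref{seg}, achieves the remaining ones. Hence $v+\varepsilon z\in T(0;\Om)$, and we let $\varepsilon\downarrow0$. \h

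\begin{Theorem}\label{dec}{\bf (decidable cases of the CHIP).}
The CHIP is decidable for each of the following classes:

{\bf (i)} semialgebraic systems of convex sets in $\R^n$ with $n\le2$;

{\bf (ii)} polynomial systems in any dimension for which all the functions $\ph_k(\cdot,i)$, $i\in\N$, are convex.
\end{Theorem}
\pf It suffices to compute a formula for a polyhedral cone $\Theta$ such that
\begin{equation}\label{theta}
T(0;\Om)=\Theta\cap\Lm.
\end{equation}
Indeed, the CHIP then means $\Lm\subset\Theta$. By Theorem~\ref{tarski}, an exhaustive search finds linear forms $\ell_1,\ldots,\ell_q$ with algebraic coefficients such that $\Theta=\{\ell_1\le0,\ldots,\ell_q\le0\}$. Theorem~\ref{feas} decides whether $\Lm$ meets one of the half-spaces $\{\ell_j>0\}$. In both cases we begin by computing $A=\aff\Om$.

(i) If $A=\R^n$, then \eqref{tan1} gives \eqref{theta} with $\Theta:=T(0;C_\infty)$. This closed convex cone is polyhedral since $n\le2$. Otherwise $\dim A\le1$, and $T(0;\Om)$ consists of the origin and those components of $A\setminus\{0\}$ that meet $\Om$. We find them by Theorem~\ref{feas} and put $\Theta:=T(0;\Om)$.

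(ii) Put $\Theta:=T(0;C_\infty\cap A)$. Observe that a polynomial which is nonpositive on $\Om$ and not identically zero on $A$ is negative on a dense relatively open subset of $\ri\Om$.

If $\ph_k(\cdot,i)$ vanishes on $A$, then $A\subset\Om_{ki}$. If not, the observation shows that $A$ meets $\inter\Om_{ki}$. In both cases, using \eqref{seg} in the second, we get $T(0;\Om_{ki}\cap A)=T(0;\Om_{ki})\cap A$. Thus \eqref{theta} follows from \eqref{tan1}.

It remains to see that $\Theta$ is polyhedral. Discard those $k$ for which $\ph_k$ vanishes on $A\times\R$. For the others let $\psi_k$ be the leading coefficient, with respect to $t$, of the restriction of $\ph_k$ to $A\times\R$. This nonzero polynomial on $A$ is convex, being a pointwise limit of positive multiples of $\ph_k(\cdot,i)$. Furthermore,
\[
\{x\in A\mid\psi_k(x)<0\ \mbox{for all }k\}\subset C_\infty\cap A\subset\{x\in A\mid\psi_k(x)\le0\ \mbox{for all }k\}.
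\]
By the observation the first set is nonempty, and so it is dense in the last one. The last set satisfies the Slater condition, whence
\[
\Theta=\{v\in A\mid\la\nabla\psi_k(0),v\ra\le0\ \mbox{ whenever }\psi_k(0)=0\}.
\]
This cone is polyhedral. \h

\section{Diophantine Equations in One Real Variable}

This section contains the arithmetic behind all our lower bounds. A zero of $f$ is written as the digits of an integer $M$ in a large base $B$, and the value of $f$ is recovered as one digit of a polynomial in $M$. This part of the construction is from \cite{MR}. We then store both $B$ and $M$ in a single real number $y=(B^K+M/c)^{1/K}$, with suitable constants $K$ and $c$. Modulo 1, Laurent polynomials in $y$ reproduce the required polynomials in $M$ and $1/B$ up to a small error.

\begin{Theorem}\label{code}{\bf (coding by fractional parts).}
From a nonzero $f\in\Z[a_1,\ldots,a_m]$ with $m\ge2$ one can compute Laurent polynomials $P_0,\ldots,P_{m+2}\in\Z[y,1/y]$ tending to $+\infty$ as $y\to\infty$, and integers $e_j\ge1$, $\kappa\ge4$, $y_1\ge3$, such that the conditions
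\begin{equation}\label{test}
\dz{P_j(y)}\le y^{-e_j},\qquad j=0,\ldots,m+2,
\end{equation}
have the following properties.

{\bf (i)} If a real number $y\ge y_1$ satisfies \eqref{test}, then $f$ has a zero $a\in\Z^m$ with
\begin{equation}\label{read}
|a_1|\le y^3\quad\mbox{and}\quad\dz{P_1(y)-a_1y^{-\kappa}}\le\tfrac1{10}\,y^{-\kappa}.
\end{equation}

{\bf (ii)} For every zero $a\in\Z^m$ of $f$ there is a sequence of numbers $y$, tending to infinity with consecutive ratios tending to $1$, that satisfy \eqref{read} and satisfy all the inequalities \eqref{test} strictly.
\end{Theorem}
\pf Write $f=\sum_{|\alpha|\le d}f_\alpha a^\alpha$ with $d\ge1$, and put
\[
\omega:=2d+2,\qquad\nu_0:=-3,\qquad\nu_j:=\omega(d+1)^{j-1}\quad(1\le j\le m),
\]
\[
S:=\omega+d\nu_m,\qquad R:=\nu_m+3,\qquad K:=(d+1)R+S+1,\qquad\kappa:=\nu_2-\nu_1.
\]
With $\nu:=(\nu_1,\ldots,\nu_m)$, define polynomials in two variables and exponents by
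\begin{align*}
G_j(u,v)&:=uv^{\nu_{j+1}},&e_j&:=\nu_{j+1}-\nu_j-2\quad(0\le j<m),\\
G_m(u,v)&:=(1+u)^d\sum_{|\alpha|\le d}\alpha!\,(d-|\alpha|)!\,f_\alpha\,v^{\omega+\la\nu,\alpha\ra},&e_m&:=\omega+1.
\end{align*}
Their monomials $u^pv^s$ have $0\le p\le d$ and $1\le s\le S$. Also $1\le e_j\le S$ for $j\le m$, and $4\le\kappa\le S$.

The sign $\equiv$ will denote congruence of real numbers modulo 1. In Steps 1--3 all estimates come from Taylor's formula and the triangle inequality for explicitly given functions. Their $O$-constants, and hence the threshold $y_1$, can therefore be computed from $f$.

\medskip{\em Step 1: the value of $f$ as a digit.} Let $B$ be a large integer, and let
\begin{equation}\label{digits}
M=\sum_{j=1}^m a_jB^{\nu_j}\quad\mbox{with integers }a_j=O(B^2).
\end{equation}
We claim that
\begin{equation}\label{value}
G_m(M,1/B)\equiv d!\,f(a)B^{-\omega}+O(B^{-\omega-2}).
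\end{equation}
Insert into $G_m$ the expansion
\[
(1+M)^d=\sum_{|\beta|\le d}\frac{d!}{\beta!\,(d-|\beta|)!}\,a^\beta B^{\la\nu,\beta\ra}.
\]
The term indexed by $(\alpha,\beta)$ is an integer of size $O(B^{2d})$ times $B^{\la\nu,\beta-\alpha\ra-\omega}$. The number $\la\nu,\beta-\alpha\ra$ is a multiple of $\omega$. By uniqueness of expansions in base $d+1$, it vanishes only for $\alpha=\beta$, and these terms add up to $d!f(a)B^{-\omega}$. If it is positive, the term is an integer. If it is negative, the term is $O(B^{2d-2\omega})=O(B^{-\omega-2})$. This proves \eqref{value}.

\medskip{\em Step 2: passage to one variable.} Let $H$ be an integer with $|H|\le B^R$, and let $z:=(B^K+H)^{1/K}$. For $0\le p\le d$ and $1\le s\le S$, Taylor's formula gives
\begin{equation}\label{binom}
z^{pK-s}=B^{pK-s}(1+HB^{-K})^{p-s/K}=\sum_{q=0}^p\binom{p-s/K}{q}H^qB^{(p-q)K-s}+O(B^{-S-1}),
\end{equation}
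since the remainder is $O(|H|^{p+1}B^{-K-s})$ and $(d+1)R-K=-S-1$.

Put $D:=d!K^d$. After multiplication by $D$ all the binomial coefficients in \eqref{binom} become integers. So do the entire terms with $q<p$, because $s<K$. The numbers $c_{ps}:=D\binom{p-s/K}{p}$ are positive integers; let $c$ be the product of all of them. For $0\le j\le m$, obtain $P_j$ from $G_j$ by replacing its monomials according to the rule
\[
v^s\mapsto y^{-s},\qquad u^pv^s\mapsto\frac{c^p}{c_{ps}}\,D\,y^{pK-s}\quad(p\ge1).
\]
The factors $c^p/c_{ps}$ are integers. Hence $P_j\in\Z[y,1/y]$, and \eqref{binom} yields
\begin{equation}\label{transfer}
P_j(z)\equiv G_j(cH,1/B)+O(B^{-S-1}),\qquad0\le j\le m.
\end{equation}
Complete the list by
\[
P_{m+1}(y):=y,\quad e_{m+1}:=K-R,\qquad P_{m+2}(y):=y^K,\quad e_{m+2}:=(d+1)K.
\]
Distinct pairs $(p,s)$ give distinct exponents $pK-s$, and every $G_j$ involves $u$. So every $P_j$ has positive degree. Only $P_m$ can have a negative leading coefficient. In that case we change its sign at the end of the proof, which affects neither \eqref{test} nor \eqref{read}.

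\medskip{\em Step 3: proof of} (i). Let a large $y$ satisfy \eqref{test}. Let $B$ be the integer nearest to $y$, and let $B^K+H$ be the integer nearest to $y^K$. Condition $m+1$ says that $|y-B|\le y^{R-K}$. Thus $H=O(B^{R-1})$, and Step~2 applies. Condition $m+2$ gives
\[
|y-z|\le|y^K-z^K|\le y^{-(d+1)K}.
\]
For $j\le m$ the degree of $P_j$ is less than $dK$, so $P_j(y)-P_j(z)=O(B^{-K})$. Therefore \eqref{transfer} remains true with $y$ in place of $z$. Setting $M:=cH$, we obtain
\begin{equation}\label{small}
M=O(B^{\nu_m+2}),\qquad\dz{G_j(M,1/B)}=O(B^{-e_j})\quad(0\le j\le m).
\end{equation}

For $0\le j<m$ let $M_j$ be a residue of $M$ modulo $B^{\nu_{j+1}}$ of least absolute value, and let $M_m:=M$. By \eqref{small}, $M_j=O(B^{\nu_j+2})$ for $0\le j\le m$. In particular, the integer $M_0$ is $O(1/B)$ and so vanishes. Both $M_j$ and $M_{j-1}$ are congruent to $M$ modulo $B^{\nu_j}$. Hence the numbers
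\[
a_j:=(M_j-M_{j-1})B^{-\nu_j},\qquad1\le j\le m,
\]
are integers satisfying \eqref{digits}.

Now \eqref{value} and \eqref{small} give $\dz{d!f(a)B^{-\omega}}=O(B^{-\omega-1})$. The number $d!f(a)B^{-\omega}$ is $O(B^{-2})$, so its distance to $\Z$ is its absolute value. The integer $f(a)$ is therefore $O(1/B)$, that is, $f(a)=0$.

Finally, $G_1(M,1/B)\equiv a_1B^{-\kappa}$. Since $a_1=O(B^2)$, $|y-B|=O(B^{-2})$, and $\kappa\le S$, we get
\begin{equation}\label{read1}
P_1(y)\equiv a_1y^{-\kappa}+O(y^{-\kappa-1}).
\end{equation}
This gives \eqref{read} for large $y$.

\medskip{\em Step 4: proof of} (ii). Fix a zero $a$; the constants may now depend on it. Let $B$ run through the large multiples of $c$, define $M$ by \eqref{digits}, and put $H:=M/c\in\Z$ and $y:=(B^K+H)^{1/K}$. Then $\dz{y^K}=0$. Since $H=O(B^{\nu_m})$, we also have $|y-B|=O(B^{R-K-2})$. So the last two conditions in \eqref{test} hold strictly, and the ratios of consecutive values of $y$ tend to 1.

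Next, $G_0(M,1/B)$ is an integer, and $\dz{G_j(M,1/B)}=O(B^{-e_j-2})$ for $1\le j<m$. By \eqref{value}, $\dz{G_m(M,1/B)}=O(B^{-e_m-1})$. In view of \eqref{transfer} and $e_j\le S$, the other conditions in \eqref{test} hold strictly for large $B$. Relation \eqref{read1}, and with it \eqref{read}, follows as in Step~3. \h

For the convex construction we need the following geometric form of this result.

\begin{Corollary}\label{cover}{\bf (covering a half-line by intervals).}
From $f$ one can compute an integer $y_0\ge3$ and finitely many pairs of semialgebraic functions $0<\alpha_j<\beta_j$ on $[1,\infty)$, all tending to infinity, such that:

{\bf (a)} if $f$ has no integer zero, the open intervals $(\alpha_j(i),\beta_j(i))$, $i\in\N$, cover $[y_0,\infty)$;

{\bf (b)} if $f$ has an integer zero, some $y>y_0$ belongs to none of the closed intervals $[\alpha_j(i),\beta_j(i)]$, $i\in\N$.
\end{Corollary}
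\pf Increase $y_1$ so that all the functions $P_j(y)\pm y^{-e_j}$ are strictly increasing on $[y_1,\infty)$. Choose integers $i_0\ge\max_jP_j(y_1)$ and $y_0\ge y_1$ with $\min_jP_j(y_0)\ge i_0+1$. For $t\ge1$ let $\alpha_j(t)$ and $\beta_j(t)$ be the unique solutions in $[y_1,\infty)$ of
\[
P_j(\alpha)-\alpha^{-e_j}=i_0+t,\qquad P_j(\beta)+\beta^{-e_j}=i_0+t+1.
\]
They are semialgebraic and tend to infinity, and $\alpha_j<\beta_j$ because $y_1^{-e_j}<1/2$. For $y\ge y_0$ we have $\dz{P_j(y)}>y^{-e_j}$ exactly when $y\in(\alpha_j(i),\beta_j(i))$ for some $i\in\N$. The same equivalence holds with the weak inequality and the closed intervals. It remains to apply Theorem~\ref{code}. \h

\section{Undecidability of the CHIP}

We first record the upper bounds that our examples will attain.

\begin{Proposition}\label{upper}{\bf (upper bounds).}
The CHIP for semialgebraic systems is in $\Pi^0_2$. For semialgebraic systems of convex sets it is in $\Pi^0_1$.
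\end{Proposition}
\pf Let $U$ range over the open balls with rational center and radius. The inclusion $\Lm\subset T(0;\Om)$ says that, for all $U$ and $q\in\N$,
\[
\Lm\cap U\ne\emp\ \Longrightarrow\ \Om\cap\bigcup_{0<\tau<1/q}\tau U\ne\emp.
\]
Both sides are in $\Sigma^0_1$ by Lemma~\ref{inner}, which proves the first assertion. The union on the right is a convex semialgebraic set. So in the convex case both sides are decidable by Theorem~\ref{feas}. \h

The proof of Theorem~\ref{dec} reduced the CHIP to containment of $\Lm$ in a polyhedral cone. We now replace that cone by the second-order cone
\[
Q:=\{x\in\R^3\mid x_1\ge0,\ x_3\ge0,\ x_2^2\le x_1x_3\}.
\]
Its boundary points with $x_1>0$ are the positive multiples of the points $\gamma(y):=(1,y,y^2)$, $y\in\R$. An interval of values of $y$ can be cut off from this boundary by one half-space.

\begin{Lemma}\label{poly}{\bf (containment in a second-order cone).}
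From $f$ one can compute a semialgebraic system of half-spaces $\{\ell\ge0\}$, $\ell\in Z$, in $\R^3$, with intersection $L$, and an integer vector $w$ such that:

{\bf (a)} $w\in\inter L\cap\inter Q$, and the convex cone generated by the linear forms $\ell\in Z$ is closed;

{\bf (b)} if $f$ has no integer zero, then $L\subset Q$;

{\bf (c)} if $f$ has an integer zero, then $\gamma(y)\in\inter L$ for some rational $y$, and hence $L\not\subset Q$.
\end{Lemma}
\pf Take the data of Corollary~\ref{cover}. Let $Z$ consist of the forms
\[
\ell_{ji}(x):=x_1-\Big(\frac1{\alpha_j(i)}+\frac1{\beta_j(i)}\Big)x_2+\frac{x_3}{\alpha_j(i)\beta_j(i)}
\]
and of the three forms $x_1$, $x_1+x_2$, and $x_3-(y_0-2)x_2-2y_0x_1$. Their values at $\gamma(y)$ are, respectively,
\begin{equation}\label{vals}
\Big(1-\frac y{\alpha_j(i)}\Big)\Big(1-\frac y{\beta_j(i)}\Big),\qquad1,\qquad1+y,\qquad(y+2)(y-y_0).
\end{equation}
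As $i\to\infty$, the forms $\ell_{ji}$ converge to $x_1$, so $Z$ is compact. Consequently, a point at which all forms of $Z$ are positive is interior to $L$. One such point is $w:=(1,0,3y_0)\in\inter Q$. It follows also that the compact set $\co Z$ misses the origin and so generates a closed cone. This proves (a).

Suppose that $f$ has no integer zero. For every $y\in\R$ one of the numbers \eqref{vals} is negative: the third if $y<-1$, the fourth if $-2<y<y_0$, and one of the first kind if $y\ge y_0$. Hence $L$ contains no point $\gamma(y)$. If there were $x\in L\setminus Q$, the open segment between $w$ and $x$ would contain a boundary point $z$ of $Q$. We would have $z\in L$, and $z_1>0$ because $w_1>0$ and $x_1\ge0$. Then $z/z_1\in L$ would have the form $\gamma(y)$, a contradiction. This proves (b).

If $f$ has an integer zero, all the numbers \eqref{vals} are positive for the $y$ from Corollary~\ref{cover}(b). Thus $\gamma(y)\in\inter L$, and the same holds for nearby rational $y$. \h

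\begin{Theorem}\label{main}{\bf (undecidability of the CHIP for convex sets).}
For each fixed $n\ge3$, the CHIP for semialgebraic systems of closed convex sets in $\R^n$ is $\Pi^0_1$-complete. Hardness holds already for systems that consist of half-spaces and translates of $Q\times\R^{n-3}$, have $\inter\Om\ne\emp$, and satisfy both the NQC and the NCC.
\end{Theorem}
\pf By Proposition~\ref{upper} only hardness has to be proved. Taking products with $\R^{n-3}$, we may assume that $n=3$. Consider the system
\begin{equation}\label{sys}
\{\ell\ge0\}\quad(\ell\in Z),\qquad Q-w/i\quad(i\in\N).
\end{equation}
Each translate contains $Q$ and has the origin in its interior, and the intersection of the translates is $Q$. Therefore
\[
T(0;\Om)=\Om=L\cap Q,\qquad\Lm=L.
\]
The set ${\cal N}$ is the convex cone generated by $-Z$. By Lemma~\ref{poly}(a), the NCC holds and $w\in\inter\Om$. Every nonzero normal to a set of the system has negative inner product with $w$, which gives the NQC. Finally, the CHIP means $L\subset Q$. By Lemma~\ref{poly} this holds exactly when (H1) fails. \h

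Theorems~\ref{dec}(i) and \ref{main} show that the CHIP for convex semialgebraic systems in $\R^n$ is decidable if and only if $n\le2$. To state the consequence for sufficient conditions, call a condition {\em verifiable} if it is in $\Sigma^0_1$. This covers every condition whose validity is witnessed by a finite, mechanically checkable certificate of any length.

\begin{Corollary}{\bf (incompleteness of verifiable sufficient conditions).}
For every verifiable sufficient condition for the CHIP there is a system \eqref{sys} in $\R^3$ that has the CHIP and does not satisfy the condition.
\end{Corollary}
\pf Otherwise the complement of (H1) would be in $\Sigma^0_1$, and (H1) would be decidable. \h

The NCC is the assumption that removes the closure from the intersection rule and the optimality conditions of \cite{MP2}. It cannot be checked either, even when the CHIP is known.

\begin{Theorem}\label{ncc}{\bf (undecidability of normal closedness).}
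The NCC is undecidable for semialgebraic systems of closed convex cones in $\R^3$ that satisfy the CHIP and the NQC.
\end{Theorem}
\pf In \eqref{sys} replace $Q-w/i$ by the cone
\[
Q_i:=\big\{x\in\R^3\;\big|\;x+i^{-1}(x_1+x_3)w\in Q\big\}.
\]
Then $Q\setminus\{0\}\subset\inter Q_i$ and $\bigcap_iQ_i=Q$. Every system of closed cones has the CHIP at the origin, and the NQC holds since $w$ is interior to all the sets. Moreover, $\cl{\cal N}=(L\cap Q)^*$.

If $f$ has no integer zero, then $L\subset Q$, and Lemma~\ref{poly}(a) gives $L^*\subset{\cal N}\subset\cl{\cal N}=L^*$. So the NCC holds. If $f$ has an integer zero, the point $v:=\gamma(y)$ from Lemma~\ref{poly}(c) is interior to every set of the system. Hence $\la x^*,v\ra<0$ for all nonzero $x^*\in{\cal N}$. But $v$ is a boundary point of $Q$, so some nonzero $x^*\in Q^*\subset\cl{\cal N}$ is orthogonal to $v$. Thus ${\cal N}$ is not closed. \h

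We turn to nonconvex sets. The sufficient condition of \cite[Proposition~3.7]{MP2} is the vanishing of the {\em tangential rank}
\[
\rho_\Om(0):=\inf_{k,i}\ \limsup_{x\to0,\ x\in\Om_{ki}\setminus\{0\}}\frac{\dist(x;\Om)}{\|x\|}.
\]

\begin{Theorem}\label{nonconvex}{\bf (undecidability of the CHIP for polynomial inequalities).}
Consider polynomial systems in $\R^n$ with $0\in\inter\Om_{ki}$ for all $k$ and $i$, so that the NQC and the NCC hold.

{\bf (i)} For $n=1$, both the CHIP and the condition $\rho_\Om(0)=0$ are $\Sigma^0_1$-hard, and hence undecidable.

{\bf (ii)} For each fixed $n\ge2$, the CHIP is $\Pi^0_2$-complete.
\end{Theorem}
\pf Take the data of Theorem~\ref{code}. For $x\ne0$ put $y:=\|x\|^{-2}$, and consider the pairs of rational functions of $x$
\[
(g,h):=\big(P_j(y),\,y^{-e_j}\big),\qquad j=0,\ldots,m+2.
\]
When $n\ge2$, add one more pair:
\begin{equation}\label{extra}
(g,h):=\big(P_1(y)-\sigma(x)y^{-\kappa},\ \tfrac23y^{-\kappa}\big),\qquad\sigma(x):=\frac{x_2^2}{x_1^2+\|x\|^4}\in[0,y].
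\end{equation}
For every pair we have $g\to+\infty$ and $h\to0$ as $x\to0$. Associate with it the function
\[
\ph(x,t):=9\|x\|^{2q}\big(x_1^2+\|x\|^4\big)^2\,(g-t-h)(t+1-h-g),
\]
where $q$ is so large that $\ph$ is a polynomial vanishing at $x=0$. Our system consists of the inequalities $\ph(x,i)\le0$, $i\in\N$, for all the pairs.

For fixed $i$ and small $x\ne0$ the last two factors have opposite signs. So the origin is interior to each constraint set, and $\Lm=\R^n$. If $g\ge1$ and $h<1/2$, then $\ph(x,i)>0$ for some $i\in\N$ exactly when $\dz g>h$. Consequently, a sufficiently small $x\ne0$ is feasible if and only if $\dz{g(x)}\le h(x)$ for all the pairs.

(i) If $f$ has no integer zero, Theorem~\ref{code}(i) shows that the origin is isolated in $\Om$. Then the CHIP fails and $\rho_\Om(0)=1$. If $f$ has an integer zero, $\Om$ contains the points $\pm y^{-1/2}$ for all large terms $y$ of the sequence in Theorem~\ref{code}(ii). The consecutive ratios tend to 1, so $\dist(x;\Om)=o(|x|)$. Then the CHIP holds and $\rho_\Om(0)=0$. Thus both properties are equivalent to (H1).

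(ii) By Proposition~\ref{upper}, it suffices to show that $T(0;\Om)=\R^n$ is equivalent to (H2).

Assume (H2), and let $v$ be a unit vector with $v_1\ne0$. Choose a zero $a$ of $f$ with $|a_1-v_2^2/v_1^2|\le1/2$. Put $x:=y^{-1/2}v$ for the numbers $y$ from Theorem~\ref{code}(ii). Then $\sigma(x)\to v_2^2/v_1^2$. Since $\frac12+\frac1{10}<\frac23$, relation \eqref{read} shows that the condition for the pair \eqref{extra} holds for large $y$. So these points are feasible, and $v\in T(0;\Om)$. Such vectors $v$ are dense in the unit sphere, whence $T(0;\Om)=\R^n$.

Conversely, let $T(0;\Om)=\R^n$, and let $b\ge0$ be an integer. The vector $(1,\sqrt b,0,\ldots,0)$ is tangent, so there are feasible $x\ne0$ with $x\to0$ and $\sigma(x)\to b$. For each such small $x$, Theorem~\ref{code}(i) provides a zero $a$ satisfying \eqref{read}. Together with the condition for \eqref{extra}, this gives
\[
\dz{(a_1-\sigma(x))y^{-\kappa}}\le\tfrac{23}{30}\,y^{-\kappa}.
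\]
Here $|a_1-\sigma(x)|y^{-\kappa}\le(y^3+y)y^{-4}<1/2$, so in fact $|a_1-\sigma(x)|\le23/30$. When $\sigma(x)$ is close enough to $b$, this forces $a_1=b$. Thus (H2) holds. \h

\section{Applications to Semi-Infinite Programming}

Consider a semialgebraic system of closed sets containing the origin, and the program
\begin{equation}\label{sip}
\mbox{minimize }\ \ph(x)\quad\mbox{over }\ x\in\bigcap_{k,i}\Om_{ki},
\end{equation}
where $\ph\colon\R^n\to\R$ is convex. The lower subdifferential condition of \cite[Theorem~4.2]{MP2} at the origin reads
\begin{equation}\label{kkt}
0\in\partial\ph(0)+\cl{\cal N}.
\end{equation}
For convex constraints, both this condition and optimality can be tested for any one semialgebraic cost. What cannot be tested is whether optimality implies the condition for all costs.

\begin{Theorem}\label{sipthm}{\bf (optimality versus qualification in convex programs).}
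Let the sets $\Om_{ki}$ in \eqref{sip} be convex.

{\bf (i)} Given the system and a convex semialgebraic cost $\ph\colon\R^n\to\R$, one can decide whether the origin solves \eqref{sip}, and also whether \eqref{kkt} holds.

{\bf (ii)} The property that \eqref{kkt} holds for every linear cost minimized over $\Om$ at the origin is decidable for $n\le2$ and $\Pi^0_1$-complete for each $n\ge3$.

{\bf (iii)} If a system \eqref{sys} lacks this property, then some linear cost with integer coefficients is minimized at the origin and violates \eqref{kkt}. No computable function of the input bounds the least size of such a cost.
\end{Theorem}
\pf (i) The origin is optimal exactly when $\Om$ misses the convex semialgebraic set $E:=\{x\mid\ph(x)<\ph(0)\}$. Since $\cl{\cal N}=\Lm^*$, condition \eqref{kkt} says that the origin minimizes $\ph$ over $\Lm$, that is, $\Lm\cap E=\emp$. Theorem~\ref{feas} decides both questions.

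(ii) The property means $T(0;\Om)^*\subset\Lm^*$. By polarity it is equivalent to the CHIP; cf.\ \cite[Theorem~3.2]{MP2}. Apply Theorems~\ref{dec}(i) and \ref{main}.

(iii) Take a rational $y$ from Lemma~\ref{poly}(c). The form $\ph(x):=y^2x_1-2yx_2+x_3$ is nonnegative on $Q\supset\Om$. It vanishes at the interior point $\gamma(y)$ of $\Lm=L$, so it is negative somewhere on $\Lm$ and violates \eqref{kkt}. Clearing denominators makes its coefficients integers. A computable bound would leave finitely many costs to be tested by (i), and this would decide (H1). \h

Convexity of the constraints is essential in assertion (i), already in dimension one.

\begin{Corollary}{\bf (undecidability of local optimality on the line).}
For polynomial systems on $\R$ it is undecidable whether the origin is a local solution of \eqref{sip} with $\ph(x)=x$.
\end{Corollary}
\pf In the proof of Theorem~\ref{nonconvex}(i), the origin is isolated in $\Om$ if (H1) fails, and it is a limit of negative feasible points if (H1) holds. \h

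Two questions remain open. The half-spaces in \eqref{sys} have coefficients that are algebraic functions of the index, and we do not know whether polynomial coefficients suffice in $\R^3$. We also do not know whether the CHIP on the real line is $\Pi^0_2$-complete.

\end{document}
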